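# Unbiased estimation in multi-stage adaptive enrichment designs with early stopping: a midpoint criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing conditionally unbiased estimators for enrichment trials rely on a stage of data collected after selection is settled. A trial that may stop early for efficacy need not contain such a stage. We study this case for normal outcomes with known variance and for rules that remove only groups of subpopulations whose pooled statistic is below a fixed bound. Let $t_a$ be the information at the first efficacy analysis, $t_b$ the information at the last analysis with a lower boundary, and $t_J$ the maximum information. We prove that an estimator with finite variance, unbiased given the selected population, exists if and only if $t_b<(t_a+t_J)/2$ along every selection history. This holds for rules that monitor the pooled mean. It also holds for a class of rules with convex efficacy regions and a lower boundary at the last interim analysis.

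For pooled rules we give an explicit unbiased estimator. When $t_b\le t_a$, its variance is bounded, and it is optimal among unbiased estimators whose stage-wise bias grows at most polynomially. Between $t_a$ and the midpoint, its variance grows at the slowest possible exponential rate as the effect tends to $-\infty$. Strictly beyond the midpoint, the least variance compatible with bias $\varepsilon$ on a bounded parameter set, given the selection history, has exact order $\{\log(1/\varepsilon)/\log\log(1/\varepsilon)\}^{3/2}$.

*Key words*: Adaptive enrichment design; Conditional unbiasedness; Early stopping; Group sequential design; Point estimation; Subpopulation selection.

## 1 Introduction

An adaptive enrichment trial uses its own data to decide which patients the treatment should be recommended for. The usual estimate of the effect in those patients is then biased. The standard remedy, due to Cohen and Sackrowitz (1989), is to take the mean of a stage observed after selection and apply the Rao–Blackwell theorem. This gives the uniformly minimum variance conditionally unbiased estimator (UMVCUE). Li et al. (2026) obtained one formula for it over a broad class of two-stage enrichment rules, and left the multi-stage problem open.

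The remedy has been extended to futility stopping (Pepe et al., 2009; Kimani et al., 2013), sample size recalculation (Broberg and Miller, 2017) and multi-stage treatment selection (Bowden and Glimm, 2014; Stallard and Kimani, 2018). Robertson et al. (2023) review this work. Each construction begins with data that played no part in the conditioning event. Without such data an unbiased estimator can fail to exist (Putter and Rubinstein, 1968; Stallard et al., 2008). Conditioning on the stopping stage can also give a maximum likelihood estimator with infinite mean absolute error (Berckmoes et al., 2018).

Early stopping for efficacy is well understood unconditionally. There the first-stage mean is unbiased and can be Rao–Blackwellised (Emerson and Fleming, 1990; Whitehead et al., 2020). Liu and Hall (1999) showed that the result has minimum variance among truncation-adaptable unbiased estimators, although no unbiased estimator is uniformly best.

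Multi-stage enrichment trials combine the two difficulties. The same analyses can lead to success, enrichment or futility. Conditional on the selected population, no stage-wise mean need be unbiased, so the usual construction cannot start. To our knowledge, it has not been determined whether an unbiased estimator then exists.

For the rules defined in Section 2.3, we show that one always does, but that its variance is governed by the timing of the analyses. Theorem 1 identifies the threshold for finite variance. Theorems 2–4 treat rules that monitor the pooled mean. They give an explicit estimator, its optimality properties, and the exact order of the cost of approximate unbiasedness beyond the threshold.

## 2 Problem Definition

### 2.1 Setting and notation

The population has $k$ disjoint subpopulations, indexed by $\mathcal K$, with known prevalences $p_m$ and unknown effects $\boldsymbol\Delta=(\Delta_m)\in\mathbb R^k$. For $\mathcal E\subseteq\mathcal K$, put $p_{\mathcal E}=\sum_{m\in\mathcal E}p_m$ and $\Delta_{\mathcal E}=\sum_{m\in\mathcal E}p_m\Delta_m/p_{\mathcal E}$.

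There are at most $J\ge2$ stages. Stage $j$ enrols a fixed number $n_j$ of patients from a set $\mathcal E_j$ of subpopulations, in proportion to prevalence and with equal allocation to the two arms. Initially $\mathcal E_1=\mathcal K$. Outcomes are normal with known variance $\sigma^2$. The stage-wise mean difference in subpopulation $m\in\mathcal E_j$ is therefore
$$X_{m,j}\sim N(\Delta_m,1/I_{m,j}),\qquad I_{m,j}=\frac{n_jp_m}{4\sigma^2p_{\mathcal E_j}}.$$

At analysis $j<J$, a measurable rule based on these differences either stops for futility or chooses a non-empty $\mathcal E_{j+1}\subseteq\mathcal E_j$. In the second case it either continues or stops for efficacy. Let $N$ be the last stage. The *selected population* is the one chosen at an efficacy stop, or $\mathcal E_J$ if $N=J$.

Fix $\mathcal E$ such that the event $A$ of selecting it has positive probability, and write $\theta=\Delta_{\mathcal E}$. An estimator $\delta$ is a function of the observed mean differences. It is *conditionally unbiased* if it is integrable and $\mathbb E_{\boldsymbol\Delta}[\delta\mid A]=\theta$ for all $\boldsymbol\Delta$. *Finite variance* means finite variance given $A$ for every $\boldsymbol\Delta$, unless a parameter value is specified.

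### 2.2 Definition of the statistics

A *history* $H$ specifies the analysis at which each $m\notin\mathcal E$ is removed. We also write $H$ for the corresponding subset of $A$, and ignore histories of probability zero. Let $q$ be the analysis of the last removal, with $q=0$ if $\mathcal E=\mathcal K$. A history fixes all sample sizes. Probabilities within $H$ can thus be computed in the non-adaptive experiment that follows $H$ to stage $J$. The quantities below refer to that experiment and depend on $H$.

Put
$$S_{m,j}=\sum_{i\le j}I_{m,i}X_{m,i},\qquad \tau_j=\sum_{m\in\mathcal E}I_{m,j},\qquad t_j=\sum_{i\le j}\tau_i .$$
With $d=|\mathcal E|$, define the unit vector $v=(\sqrt{p_m/p_{\mathcal E}})_{m\in\mathcal E}\in\mathbb R^d$, and let
$$W_j=(S_{m,j}/v_m)_{m\in\mathcal E},\qquad Y_j=v\cdot W_j,\qquad X_{\mathcal E,j}=(Y_j-Y_{j-1})/\tau_j .$$
The increments of $W$ are independent $N(\tau_j\mu,\tau_jI_d)$, where $\mu=(v_m\Delta_m)_{m\in\mathcal E}$ and $v\cdot\mu=\theta$. The cumulative pooled mean is $Y_j/t_j$.

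Let $S$ be the vector of all $k$ final scores, and $Z$ its part outside $\mathcal E$. Write $\varphi_t$ for the centred normal density with covariance $t$ times the identity. Finally, $\boldsymbol\Delta^z$ denotes $\boldsymbol\Delta$ with $z$ subtracted from every coordinate in $\mathcal E$.

### 2.3 Interim decision rules

For a history $H$, let $a$ be the first stage with $P(H,N=a)>0$.

**Definition 1.** A rule is *regular* if the following two conditions hold.

(R1) There is a constant $M$ such that, on $A$, the set $B$ of subpopulations removed at any analysis $j$ satisfies $\sum_{m\in B}S_{m,j}\le M$.

(R2) For each history there are an event $G$, determined by the data before stage $a$ and the data outside $\mathcal E$, and disjoint Borel sets $C_j,R_j\subset\mathbb R^d$ for $a\le j<J$, such that, with $R_J=\mathbb R^d$,
$$H\cap\{N=j\}=G\cap\{W_i\in C_i\text{ for }a\le i<j\}\cap\{W_j\in R_j\},\qquad a\le j\le J. \tag{1}$$
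Each $C_j$ has positive Lebesgue measure. For $j<J$, the set $R_j$ is a finite disjoint union of convex sets and lies in a half-space $\{v\cdot w\ge u_j\}$.

We say that analysis $j$, with $a\le j<J$, has a *lower boundary* if $C_j\subset\{v\cdot w\ge l_j\}$ for some finite $l_j$. It does not matter whether falling below it leads to futility or to further enrichment.

**Definition 2.** A rule is *pooled* if (R1) holds and, for each history, $N>q$ on $H$ and
$$H\cap\{N=j\}=G_q\cap\{l_i<Y_i<u_i\text{ for }q<i<j\}\cap\{Y_j\ge u_j\},\qquad q<j\le J. \tag{2}$$
Here $-\infty\le l_i<u_i\le\infty$ are constants for $q<i<J$, and $u_J=-\infty$. The event $G_q$ is determined by $Y_1,\dots,Y_q$ and the data outside $\mathcal E$.

Pooled rules are regular. For a pooled rule, $b$ denotes the last analysis after $q$ with $l_b>-\infty$, and $b=q$ if there is none.

## 3 Examples of decision rules

### 3.1 Rules based on pooled means

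Consider the rules $D_1$ and $D_2$ in Li et al. (2026), the second of which is due to Kimani et al. (2018). Both retain the current population if its mean exceeds a threshold $\Delta_*$. Otherwise they look for a smaller population whose mean does.

Apply either rule to the cumulative means at some or all interim analyses. In addition, allow a stop for efficacy when the mean in the currently enrolled population exceeds a boundary above $\Delta_*$. The resulting rule is pooled. Condition (R1) holds because the removed group has mean at most $\Delta_*$.

### 3.2 Subpopulation-specific thresholds

In the style of Magnusson and Turnbull (2013), remove each subpopulation whose own statistic is below its threshold. Stop for efficacy when the pooled statistic of the remainder is large. Such a rule is regular if continuation is possible at each interim analysis. Every analysis from $a$ onwards that imposes finite thresholds on all remaining subpopulations has a lower boundary.

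Pick-the-winner rules violate (R1). That condition is used only in Lemma 1 below, and can be omitted if unbiasedness is required given each history.

## 4 Methodology

### 4.1 Existence of an unbiased estimator with finite variance

We first reduce the problem to a single history.

**Lemma 1.** *Under (R1), an estimator is conditionally unbiased if and only if it is unbiased given every history.*

**Theorem 1 (Midpoint criterion).** *For a regular rule, a conditionally unbiased estimator exists. Moreover:*

*(i) Suppose that some history has a lower boundary at an analysis $b$ with $2t_b\ge t_a+t_J$. Then no conditionally unbiased estimator has finite variance. If the inequality is strict, every estimator that is unbiased given $A$ on a non-empty open set of parameters has infinite variance at every parameter value.*

*(ii) If $2t_{J-1}<t_a+t_J$ for every history, some conditionally unbiased estimator has finite variance.*

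*In particular, suppose that analysis $J-1$ has a lower boundary whenever $a<J$. Then the condition in (ii) is necessary and sufficient.*

*Proof.* The argument has three steps, given in full in Appendix A.2.

1. Trials stopping at analysis $a$ cannot be unbiased on their own. As $\theta\to-\infty$, their contribution to the bias is of size roughly $\exp(-t_a\theta^2/2)$.
2. Trials stopping later but before stage $J$ contribute less. Completed trials must pass the lower boundary, so a square-integrable estimator can draw at most about $\exp\{(t_J-2t_b)\theta^2/2\}$ from them. Comparing exponents gives (i).
3. The bias of $X_{\mathcal E,N}$ is an integral over the efficacy boundaries. For (ii), we estimate almost all of it from the stopped trials and the remainder from the completed trials. ∎

Take $\mathcal E=\mathcal K$ and equal stages, with efficacy and futility boundaries at every interim analysis. The criterion becomes $2(J-1)<1+J$. Finite variance is thus possible only for $J=2$. For $J\ge4$, every conditionally unbiased estimator has infinite variance everywhere.

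### 4.2 An explicit estimator for pooled rules

Fix a history. Let $g_q$ be the sub-distribution of $Y_q$ on $G_q$, given $Z$, when $\theta=0$. If $q=0$, it is the point mass at zero. Start from $g_{q+1}=g_q*\varphi_{\tau_{q+1}}$ and $\gamma_{q+1}=0$, and define
$$\begin{aligned}
g_{j+1}&=(g_j1_{(l_j,u_j)})*\varphi_{\tau_{j+1}},\\
\gamma_{j+1}&=(\gamma_j1_{(-\infty,u_j)})*\varphi_{\tau_{j+1}}+g_j(u_j)\,\varphi_{\tau_{j+1}}(\cdot-u_j).
\end{aligned}\tag{3}$$
The last term is omitted when $u_j=\infty$. The first recursion is that of Armitage et al. (1969). The second carries the bias created at each efficacy boundary forward to later analyses. Set
$$\delta^*=-\frac{g_N'(Y_N)+\gamma_N(Y_N)}{g_N(Y_N)}. \tag{4}$$
For two stages without efficacy stopping, this is the estimator of Li et al. (2026). For one population without lower boundaries, it is that of Emerson and Fleming (1990).

**Theorem 2.** *For a pooled rule, $\delta^*$ is conditionally unbiased. Each history falls into one of three cases.*

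*(i) If $b\le a$, then $\sup_{\boldsymbol\Delta}\operatorname{Var}_{\boldsymbol\Delta}(\delta^*\mid H)<\infty$.*

*(ii) If $a<b$ and $2t_b<t_a+t_J$, then $\operatorname{Var}_{\boldsymbol\Delta}(\delta^*\mid H)$ is finite for every $\boldsymbol\Delta$, and*
$$\lim_{z\to\infty}\frac{2}{z^2}\log\operatorname{Var}_{\boldsymbol\Delta^z}(\delta^*\mid H)=\kappa:=\frac{(t_J-t_a)(t_b-t_a)}{t_a+t_J-2t_b}. \tag{5}$$
*For every conditionally unbiased estimator, the corresponding lower limit is at least $\kappa$.*

*(iii) If $2t_b\ge t_a+t_J$, no conditionally unbiased estimator has finite variance. If the inequality is strict, any estimator with finite variance at one parameter value satisfies $\mathbb E_{\boldsymbol\Delta^z}[\delta\mid H]=o(z)$ as $z\to\infty$. Its bias given $H$ is therefore asymptotic to $z$.*

*Hence a conditionally unbiased estimator with finite variance exists if and only if $2t_b<t_a+t_J$ for every history.*

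The proof is in Appendix A.3.

### 4.3 Minimum variance

Call an estimator *tame* if it has finite variance and there are constants $C,K$ such that
$$\big|\mathbb E_{\boldsymbol\Delta}[\delta\mid H,N=j]-\theta\big|\le C(1+|\boldsymbol\Delta|)^K$$
for all $\boldsymbol\Delta$ and all possible $(H,j)$. Every estimator bounded by a polynomial in the stage-wise means is tame, by inequality (7) below.

**Theorem 3.** *Consider a pooled rule.*

*(i) If $b\le a$ for every history, then $\delta^*$ is tame, and every tame conditionally unbiased $\delta$ satisfies $\mathbb E[\delta\mid H,N,S]=\delta^*$. Thus $\delta^*$ has uniformly minimum variance among these estimators.*

*(ii) If $a<J$ for some history, there is no UMVCUE among all conditionally unbiased estimators with finite variance.*

The proof is in Appendix A.4. Part (ii) is the conditional counterpart of the non-existence result of Liu and Hall (1999). Part (i) replaces their truncation-adaptability by a growth condition. For uniqueness under size restrictions in discrete sequential problems, see Lehmann and Stein (1950).

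### 4.4 Approximate unbiasedness beyond the midpoint

Let $\Theta\subset\mathbb R^k$ be compact with non-empty interior. For a history $H$, define
$$V(\varepsilon)=\inf\Big\{\sup_{\Theta}\operatorname{Var}_{\boldsymbol\Delta}(\delta\mid H):\ \sup_\Theta\big|\mathbb E_{\boldsymbol\Delta}[\delta\mid H]-\theta\big|\le\varepsilon\Big\}.$$

**Theorem 4.** *For a pooled rule and a history with $2t_b>t_a+t_J$,*
$$V(\varepsilon)\asymp\left\{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right\}^{3/2}\qquad(\varepsilon\to0).$$
*The implied constants depend on the design and on $\Theta$.*

The proof, including an estimator attaining this order, is in Appendix A.5.

## 5 Worked Example

The ENRICH trial (Pradilla et al., 2024) scheduled analyses after 150, 175, …, 300 patients. We borrow only this schedule. Consider a pooled rule with its first efficacy analysis at 150 patients, and condition on selection of the overall population. The midpoint is 225 patients.

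| Last lower boundary | Variance under conditional unbiasedness |
|---|---|
| 150 | bounded for $\delta^*$ |
| 175 | finite for $\delta^*$, with $\kappa=37.5/(4\sigma^2)$ |
| 200 | finite for $\delta^*$, with $\kappa=150/(4\sigma^2)$ |
| 225 | infinite at some parameter values, for every estimator |
| 250 or 275 | infinite at all parameter values, for every estimator |

For $J=2$ and $\mathcal E=\mathcal K$, formula (4) has a closed form. Put $X=Y_2/t_2$, $s=t_2^{-1/2}$ and $r=t_1/\tau_2$. Let $\alpha=\sqrt r\,(l_1/t_1-X)/s$ and $\beta=\sqrt r\,(u_1/t_1-X)/s$. Then $\delta^*=X_{\mathcal E,1}$ after an efficacy stop, and after a completed trial
$$\delta^*=X-s\,\frac{\sqrt r\,\varphi_1(\alpha)+\varphi_1(\beta)/\sqrt r}{\Phi(\beta)-\Phi(\alpha)},$$
where $\Phi$ is the standard normal distribution function.

The example of Li et al. (2026) has $n_1=200$, $n_2=100$, $\sigma=0.36$, lower threshold $0.025$ and $X=0.057$. Their estimate is $0.042$. Adding an efficacy threshold of $0.125$ for the first-stage mean gives $\alpha=-1.09$, $\beta=2.31$ and $\delta^*=0.041$.

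## 6 Discussion

Whether exact conditional unbiasedness is attainable with finite variance can be decided when the trial is planned. For a pooled rule, bounded variance is attainable exactly when, along each history, no lower boundary comes later than the first efficacy analysis. Finite variance survives until the midpoint. Beyond it, a different derivation cannot help, but Theorem 4 shows that the cost of making the bias small on a bounded set grows slowly.

The results assume normal outcomes with known variance. For regular rules that are not pooled and have no lower boundary at analysis $J-1$, Theorem 1 leaves a gap between its two conditions. Theorem 4 does not cover equality at the midpoint. The rates in Theorems 2 and 4 are asymptotic, and we have not evaluated their constants by simulation.

## A Appendix

We write $\mathbb E[X;B]=\mathbb E[X1_B]$. Positive constants $c,C$ may change between lines. They may depend on the design and on a fixed parameter value, but not on the data.

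### A.1 Preliminaries and proof of Lemma 1

On $H\cap\{N=j\}$, the total information $T_m$ on subpopulation $m$ is non-random. The likelihood ratio relative to $\boldsymbol\Delta=0$ is $\exp\sum_m(\Delta_mS_m-\Delta_m^2T_m/2)$. The Cauchy–Schwarz inequality, used as in Chapman and Robbins (1951), gives
$$\mathbb E_{\boldsymbol\Delta'}[|\delta|;H,N=j]^2\le \mathbb E_{\boldsymbol\Delta^*}[\delta^2;H]\;e^{\sum_mT_m(\Delta_m'-\Delta_m^*)^2}\;P_{2\boldsymbol\Delta'-\boldsymbol\Delta^*}(H,N=j). \tag{6}$$
Thus finite variance at one point implies integrability everywhere. For an everywhere integrable estimator, $\mathbb E_{\boldsymbol\Delta}[\delta;H,N=j]$ is entire in $\boldsymbol\Delta$.

Cauchy–Schwarz also gives $P_{\boldsymbol\Delta}(B)\ge ce^{-C|\boldsymbol\Delta|^2}$ for each fixed event $B$ of positive probability. Integrating the normal tail bound then yields, for $K\ge1$ and uniformly in $\boldsymbol\Delta$,
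$$\mathbb E_{\boldsymbol\Delta}\big[|X_{m,j}-\Delta_m|^K\mid B\big]\le C\{1-\log P_{\boldsymbol\Delta}(B)\}^{K/2}\le C(1+|\boldsymbol\Delta|)^K. \tag{7}$$

We use the Phragmén–Lindelöf principle (Titchmarsh, 1939, Chapter V). Suppose a function is analytic in a sector of opening $\pi/\beta$, continuous on its closure, and of growth order less than $\beta$. Then any bound on the two sides holds throughout the sector.

It has the following consequence. Let $\Lambda$ be analytic in $\operatorname{Re}z>0$, bounded and continuous on the closure, and $O(e^{-Kx})$ on the positive axis for every $K$. Then $\Lambda\equiv0$. Indeed, applying the principle to $\Lambda(z)e^{Kz}$ in each quadrant and then in the half-plane gives $|\Lambda(x)|\le e^{-Kx}\sup|\Lambda|$ for every $K$.

*Proof of Lemma 1.* Only the "only if" part needs proof. Put $F_H(\boldsymbol\Delta)=\mathbb E_{\boldsymbol\Delta}[\delta-\theta;H]$, so that $\sum_HF_H\equiv0$. For $m\notin\mathcal E$, let $r_m(H)=T_m/p_m$. This is constant on each set removed at one analysis. The vector $r(H)$ determines $H$, because $\mathcal E_2,\mathcal E_3,\dots$ can be read from it successively.

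Suppose some $F_H\not\equiv0$. Among such histories, choose $H$ to maximise $\sum p_mr_m(H)^2$. Put $\nu_m=\sqrt{r_m(H)}$ outside $\mathcal E$ and $\nu_m=0$ on $\mathcal E$. For any other history $H'$ with $F_{H'}\not\equiv0$,
$$s_{H'}:=\sum_m\nu_m^2T_m(H')=\sum_{m\notin\mathcal E}p_mr_m(H)r_m(H')<s_H .$$

Fix $\boldsymbol\Delta$. Let $\pi_{H'}$ be the image of the signed measure $(\delta-\theta)1_{H'}\,dP_{\boldsymbol\Delta}$ under $\sum\nu_m(S_m-T_m\Delta_m)$. Then
$$F_{H'}(\boldsymbol\Delta+z\nu)=e^{-s_{H'}z^2/2}\int e^{zx}\,\pi_{H'}(dx).$$
Taking $z$ imaginary gives $\pi_H=-\sum_{H'}\pi_{H'}*\varphi_{s_H-s_{H'}}$, summed over those other histories. So $\pi_H$ has an analytic density. By (R1) it vanishes on a half-line, and hence $\pi_H=0$. Therefore $F_H(\boldsymbol\Delta)=0$. As $\boldsymbol\Delta$ was arbitrary, this is a contradiction. ∎

### A.2 Proof of Theorem 1

**Part (i).** Fix $H$ and $\boldsymbol\Delta$, and put $F_j(\boldsymbol\Delta)=\mathbb E_{\boldsymbol\Delta}[\delta-\theta;H,N=j]$. On $H\cap\{N=j\}$, the likelihood ratio of $P_{\boldsymbol\Delta^z}$ to $P_{\boldsymbol\Delta}$ is $\exp\{-z(Y_j-\theta t_j)-t_jz^2/2\}$. For $j<J$ we have $Y_j\ge u_j$ there. So, as $z\to\infty$,
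$$\mathbb E_{\boldsymbol\Delta^z}[|\delta|+z;H,N=j]\le(1+\mathbb E_{\boldsymbol\Delta}[|\delta|;H])\,e^{-t_jz^2/2+O(z)}. \tag{8}$$

Completed trials have $Y_b\ge l_b$. Thus $P_{\boldsymbol\Delta^z}(H,N=J)\le e^{-t_bz^2/2+O(z)}$. The same tail bound in (6) gives
$$\mathbb E_{\boldsymbol\Delta^z}[|\delta|;H,N=J]^2\le\mathbb E_{\boldsymbol\Delta^*}[\delta^2;H]\,e^{(t_J-2t_b)z^2+O(z)} \tag{9}$$
for each fixed $\boldsymbol\Delta^*$. Uniformly in $0\le\lambda\le z$, it also gives
$$\mathbb E_{\boldsymbol\Delta^z}[|\delta|;H,N=J]^2\le\mathbb E_{\boldsymbol\Delta^\lambda}[\delta^2;H]\,e^{t_J(z-\lambda)^2-t_b(2z-\lambda)^2/2+O(z)}. \tag{10}$$
Define
$$\Lambda(z)=e^{t_az^2/2-z(\theta t_a-u_a)}F_a(\boldsymbol\Delta^z)=\mathbb E_{\boldsymbol\Delta}\big[(\delta-\theta+z)e^{-z(Y_a-u_a)};H,N=a\big]. \tag{11}$$

Suppose that $\delta$ contradicts (i). By analyticity and Lemma 1, $\sum_jF_j\equiv0$. The hypothesis forces $t_b>t_a$.

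If $2t_b>t_a+t_J$, then (8) and (9) show that $\Lambda(z)=O(e^{-Kz})$ for every $K$. If $2t_b=t_a+t_J$, the exponent in (10) is
$$-t_az^2-2\lambda(t_J-t_b)z+O(z)+O(\lambda^2).$$
Taking $\lambda$ fixed but arbitrarily large gives the same conclusion. Since $\Lambda(z)/(1+z)$ is bounded in the right half-plane, $\Lambda\equiv0$. Thus $F_a(\boldsymbol\Delta)=\Lambda(0)=0$ for every $\boldsymbol\Delta$.

Now set the effects outside $\mathcal E$ to zero. Let $\eta$ be the sub-density of $W_a$ on $G$ under $P_0$. It is continuous and positive, being a convolution with $\varphi_{\tau_a}$. With $D(w)=\mathbb E_0[\delta\mid G,W_a=w]$ on $R_a$, we have
$$\int_{R_a}\{D(w)-v\cdot\mu\}\eta(w)e^{\mu\cdot w}\,dw=0\qquad\text{for all }\mu .$$
Hence the distributional derivative $\partial_v(\eta1_{R_a})$ is the integrable function $-D\eta1_{R_a}$.

On almost every line parallel to $v$, the function $\eta1_{R_a}$ therefore agrees almost everywhere with a continuous function. So $1_{R_a}$ is almost everywhere constant on that line. Each such line leaves the half-space containing $R_a$, and hence $R_a$ is null. This contradicts the definition of $a$.

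**Existence and part (ii).** We construct the estimator on each history. If $a=J$, use $X_{\mathcal E,J}$. Otherwise condition on the data before stage $a$ and the data outside $\mathcal E$. Work on $G$, and put $y=W_{a-1}$.

In this proof, $g_j$ denotes the sub-density of $W_j$ on $\{W_i\in C_i,\ a\le i<j\}$ for the driftless walk started at $y$. Under drift $\mu$ it is multiplied by
$$e_j(w)=\exp\{\mu\cdot(w-y)-|\mu|^2(t_j-t_{a-1})/2\}.$$
We need three bounds:
$$g_j(x)\le Ce^{-c|x-y|^2},\qquad g_j(x)\le Cg_j(w)^{3/4}\ \ \text{if }|x-w|\le1,$$
$$g_J(w)\ge c\exp\{-C|y|^2-|w|^2/(2\tau_J)-C|w|\}.$$
The first follows by ignoring the restrictions on the walk. For the second, $g_j$ is a sub-probability mixture of translates of $\varphi_{\tau_j}$. Each translate satisfies the bound, and Jensen's inequality applies. For the third, confine the walk to bounded subsets of the $C_i$ with positive measure.

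Let $K$ run over the convex pieces of $R_j$ with non-empty interior. Write $\nu$ for the outer normal and $ds$ for surface measure on $\partial K$. By the divergence theorem, the contribution of $K$ to the bias of $X_{\mathcal E,N}$ is
$$\int_K(-\partial_vg_j-\theta g_j)e_j\,dw=-\int_{\partial K}v\cdot\nu(x)\,g_j(x)e_j(x)\,ds(x).$$
The final stage contributes zero.

For $x\in\partial K$, let $f_x$ be a bounded function with compact support in $K$, measurable in $x$. Define
$$r_x=\varphi_{t_J-t_j}(\cdot-x)-f_x*\varphi_{t_J-t_j},$$
$$U_x=g_j(x)\left\{1_{\{N=j\}}\frac{f_x(W_j)}{g_j(W_j)}+1_{\{N=J\}}\frac{r_x(W_J)}{g_J(W_J)}\right\}$$
on $H$, with $U_x=0$ off $H$. Since $\int r_xe_J=e_j(x)-\int f_xe_j$, the conditional mean of $U_x$ is $g_j(x)e_j(x)$. Consequently
$$\delta=X_{\mathcal E,N}+\sum_{j<J}\sum_K\int_{\partial K}v\cdot\nu(x)\,U_x\,ds(x) \tag{12}$$
is unbiased given $H$ whenever the integrals converge in $L^1$.

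The boundary of a convex set has surface measure $O(R^{d-1})$ in any ball of radius $R$. With $f_x=0$ the integrals therefore converge in $L^1$, which proves existence.

For finite variance, we choose $f_x$ to make $r_x$ very small. Fix a closed ball $B$ in the interior of $K$. Put $\rho=1+|x|+|y|$, and take $C_B\ge1$ with $|\omega-x|\le C_B\rho$ for all $\omega\in B$. Set
$$n=\lceil\rho^{3/2}\rceil,\qquad \lambda=\frac{e^{-\rho}}{C_Bn\rho}.$$
Let $\omega$ be uniform on $B$, and put $h=\lambda(\omega-x)$. Define
$$f_x=\sum_{i=1}^n(-1)^{i-1}\binom ni\,\{\text{density of }x+ih\}.$$
By convexity, $f_x$ is supported in $K$, within distance one of $x$. Also $|f_x|\le2^n\lambda^{-d}/\operatorname{vol}(B)\le e^{C\rho^{3/2}}$.

Put $\alpha=t_J-t_j$. The function $r_x$ is an average of $n$th finite differences of $\varphi_\alpha$ with step $h$. Cauchy's estimate on discs of radius one bounds the $n$th directional derivative. Since $n!|h|^n\le(n|h|)^n\le e^{-\rho^{5/2}}$, we obtain
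$$|r_x(w)|\le Ce^{-\rho^{5/2}}\exp\{-|w-x|^2/(2\alpha)+C|w-x|\}.$$

The hypothesis of (ii) says that $\alpha<2\tau_J$. The lower bound on $g_J$ therefore gives $\int r_x^2e_J/g_J\le C\exp(-2\rho^{5/2}+C\rho^2)$. On the support of $f_x$ we have $g_j(x)^2/g_j(w)\le Cg_j(x)^{2/3}$. The conditional $L^2$ norm of $U_x$ is thus at most
$$C\exp\{-c|x-y|^2+C\rho^{3/2}\}+Ce^{-\rho^2}.$$
By Minkowski's inequality, each integral in (12) has conditional $L^2$ norm at most $C\exp(C|y|^{3/2})$. The square of this bound is integrable for every $\boldsymbol\Delta$, because $y$ is Gaussian. ∎

### A.3 Proof of Theorem 2

We now use the functions in (3), with $e_j(y)=e^{\theta y-\theta^2t_j/2}$ and $R_j=[u_j,\infty)$. Thus $R_J=\mathbb R$, and $R_j$ is empty if $u_j=\infty$. The path $Y$ is independent of the data outside $\mathcal E$, and $Z$ is sufficient for their parameters. Hence
$$P_{\boldsymbol\Delta}(H,N=j,Y_j\in dy\mid Z)=1_{R_j}(y)g_j(y)e_j(y)\,dy .$$
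Also, $-g_N'(Y_N)/g_N(Y_N)$ is the conditional mean of $X_{\mathcal E,N}$ given $(H,N,Y_N,Z)$.

**Unbiasedness.** Put $\beta_j=g_j(u_j)e_j(u_j)$ when $u_j$ is finite, and $\beta_j=0$ otherwise. Integration by parts gives $\int_{R_j}(-g_j'-\theta g_j)e_j=\beta_j$. By (3),
$$\int\gamma_{j+1}e_{j+1}=\int\gamma_je_j-\int_{R_j}\gamma_je_j+\beta_j .$$
Summing gives $\sum_j\int_{R_j}\gamma_je_j=\sum_j\beta_j$. All terms are non-negative and bounded uniformly in $Z$. Thus $\delta^*$ is integrable and unbiased given $H$.

**Part (i).** Put $m_j=-g_j'-\gamma_j$. For $b<j<J$, the boundary terms in (3) cancel, leaving
$$m_{j+1}=(m_j1_{(-\infty,u_j)})*\varphi_{\tau_{j+1}}.$$
This is the recursion satisfied by $g_j$. Hence $\delta^*$ is the conditional mean, given $(H,N,Y_N,Z)$, of $(m_j/g_j)(Y_j)$ evaluated at $j=\min(N,b+1)$.

If $b<a$, it follows that $\delta^*$ is the conditional mean of $\delta_0=X_{\mathcal E,b+1}$. This statistic is independent of $H$, and has variance $1/\tau_{b+1}$.

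Suppose $b=a$. Given $Y_{a-1}$ and $Y_{a+1}$, the variable $Y_a$ is normal with variance $\rho=\tau_a\tau_{a+1}/(\tau_a+\tau_{a+1})$. Its mean is $\bar y=Y_a+\rho(\epsilon_{a+1}-\epsilon_a)$, where $\epsilon_j=X_{\mathcal E,j}-\theta$. Put
$$Q=\frac{\varphi_\rho(u_a-\bar y)}{\int_{l_a}^{u_a}\varphi_\rho(x-\bar y)\,dx}.$$
On $H\cap\{N>a\}$, the conditional mean of $Q$ given $(Y_{a+1},Z)$ is $\gamma_{a+1}/g_{a+1}$. Therefore $\delta^*$ is the conditional mean of
$$\delta_0=1_{\{N=a\}}X_{\mathcal E,a}+1_{\{N>a\}}(X_{\mathcal E,a+1}-Q).$$

We have $Q^{-1}\ge c\int_0^{u_a-l_a}e^{-s(\bar y-u_a)_+/\rho}\,ds$. Since $Y_a<u_a$ on continuation,
$$0\le Q\le C\{1+(\bar y-u_a)_+\}\le C\{1+|\epsilon_{a+1}|+(\epsilon_a)_-\}.$$
Given the earlier data, on $G$, the event $H$ has the form $\{\epsilon_a>x\}$. Stopping at $a$ is the event $\{\epsilon_a\ge x+x_0\}$, where $x_0=(u_a-l_a)/\tau_a>0$. For a centred normal variable $\epsilon$, both
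$$\mathbb E[(\epsilon_-)^2\mid\epsilon>x]\qquad\text{and}\qquad\mathbb E[\epsilon^21_{\{\epsilon\ge x+x_0\}}\mid\epsilon>x]$$
are bounded in $x$. Since $\epsilon_{a+1}$ is independent of $H$, the variance of $\delta_0$ is uniformly bounded. So is that of $\delta^*$.

**Upper bound in part (ii).** For $i>q$, the function $g_i$ is a sub-probability mixture of translates of $\varphi_{\tau_i}$. Cauchy–Schwarz gives, uniformly in $Z$,
$$g_i(u)^2\le Ce^{s^2/\tau_i}g_i(u+s)\qquad(u,s\in\mathbb R). \tag{13}$$

Write $\gamma_j=\sum_ig_i(u_i)\Gamma_{ij}$, summing over $q<i<j$ with $u_i$ finite. Here $\Gamma_{ij}$ is the sub-density at analysis $j$ of the driftless walk started from $u_i$ at analysis $i$ and killed at the intervening upper boundaries. Let $\Psi_{ij}$ be the corresponding sub-density for a walk started uniformly on a fixed compact subinterval of $(l_i,u_i)$ and killed at both boundaries. By (13), $g_j\ge c\,g_i(u_i)^2\Psi_{ij}$. Therefore
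$$\gamma_j^2/g_j\le C\sum_i\Gamma_{ij}^2/\Psi_{ij}. \tag{14}$$

For $y\ge0$, let $i'$ be the last analysis before $j$ with a finite upper boundary. Then
$$\Gamma_{ij}(y)\le Ce^{-y^2/\{2(t_j-t_{i'})\}+Cy},\qquad \Psi_{ij}(y)\ge ce^{-y^2/\{2(t_j-t_{i'})\}-Cy}.$$
The first bound holds because the walk is at most $u_{i'}$ at analysis $i'$. For the second, confine the walk to compact intervals up to $i'$. The remaining Gaussian bridge clears the lower boundaries with a probability that increases in $y$.

For $j=J$ and $y\le0$, confine the walk up to analysis $\max(b,i)$ instead. Only upper boundaries remain, so
$$\Gamma_{iJ}(y)\le\varphi_{t_J-t_i}(y-u_i),\qquad\Psi_{iJ}(y)\ge ce^{-y^2/\{2(t_J-t_{\max(b,i)})\}-C|y|}.$$
When $a<b$ and $2t_b<t_a+t_J$, every $i\ge a$ satisfies
$$\frac2{t_J-t_i}-\frac1{t_J-t_{\max(b,i)}}\ \ge\ \frac2{t_J-t_a}-\frac1{t_J-t_b}=\frac1{t_J-t_a+\kappa}>0 .$$
So the right side of (14) has Gaussian tails on $R_j$, and $\delta^*$ has finite variance given $H$. If $b\le a$, the left side of the last display is $1/(t_J-t_i)$, and (14) again has Gaussian tails.

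Integrate (14) against $e_j$, with $\theta-z$ in place of $\theta$. The negative half-line at stage $J$ contributes at most $e^{(\kappa-t_a)z^2/2+O(z)}$. Every other part contributes at most $e^{-t_az^2/2+O(z)}$.

Let $h$ be the sub-density of $Y_a$ on $G$ under $P_{\boldsymbol\Delta}$. It is positive, bounded and continuous. As $z\to\infty$,
$$z\,\mathbb E_{\boldsymbol\Delta}[e^{-z(Y_a-u_a)};H,N=a]\to h(u_a)>0 . \tag{15}$$
Together with (8) and the bound for completed trials, this shows that
$$P_{\boldsymbol\Delta^z}(H)=e^{-t_az^2/2+O(z)}. \tag{16}$$
By (7), the term $-g_N'/g_N$ has conditional second moment $O(z^2)$. Hence $\operatorname{Var}_{\boldsymbol\Delta^z}(\delta^*\mid H)\le e^{\kappa z^2/2+O(z)}$.

**Lower bound in part (ii).** Let $\delta$ be conditionally unbiased. By (15) and dominated convergence, the function in (11) satisfies $\Lambda(z)\to h(u_a)$. Lemma 1 and (8) then imply
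$$\mathbb E_{\boldsymbol\Delta^z}[|\delta|;H,N=J]\ge e^{-t_az^2/2-O(z)} .$$
Insert this in (10) with $z=\lambda(t_J-t_b)/(t_a+t_J-2t_b)$, which exceeds $\lambda$. For this choice,
$$-t_az^2-t_J(z-\lambda)^2+t_b(2z-\lambda)^2/2=(\kappa-t_a)\lambda^2/2 .$$
Thus $\mathbb E_{\boldsymbol\Delta^\lambda}[\delta^2;H]\ge e^{(\kappa-t_a)\lambda^2/2-O(\lambda)}$. Divide by (16) and subtract $(\theta-\lambda)^2$ to obtain the lower bound.

**Part (iii).** The first claim is Theorem 1(i). For the second, put $w(z)=e^{z(\theta t_a-u_a)-t_az^2/2}$. Dominated convergence at stage $a$, with (8) and (9) at later stages, gives $\mathbb E_{\boldsymbol\Delta^z}[|\delta|;H]=o\{w(z)\}$. By (15), $P_{\boldsymbol\Delta^z}(H)\ge c\,w(z)/z$. The ratio is $o(z)$. ∎

### A.4 Proof of Theorem 3

**Part (i).** The statistic $\delta_0$ in Appendix A.3 satisfies $|\delta_0-\theta|\le C(1+\sum_j|\epsilon_j|)$. By (7), $\delta^*$ is tame.

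Let $\delta$ be another tame conditionally unbiased estimator, and put $U=\delta-\delta^*$. Fix $H$, and now write $F_j(\boldsymbol\Delta)=\mathbb E_{\boldsymbol\Delta}[U;H,N=j]$. Lemma 1 gives $\sum_jF_j\equiv0$.

Suppose that $j$ is the first index with $F_j\not\equiv0$. Then $j<J$, and all later terms arise from trials with $Y_j<u_j$. Fix $\boldsymbol\Delta$. For large positive $z$, tameness gives
$$|F_j(\boldsymbol\Delta^{-z})|\le C(1+z)^K\exp\left[-\frac{\{t_j(\theta+z)-u_j\}^2}{2t_j}\right],$$
where we take $K$ to be an integer. Consequently the entire function
$$L(z)=\mathbb E_{\boldsymbol\Delta}[Ue^{z(Y_j-u_j)};H,N=j]=e^{t_jz^2/2+z(\theta t_j-u_j)}F_j(\boldsymbol\Delta^{-z})$$
is $O\{(1+z)^K\}$ on the positive axis. It is bounded on $\operatorname{Re}z\le0$. Cauchy–Schwarz gives $|L(x+iy)|\le Ce^{C_1x^2}$.

We use the device from the standard proof of Hardy's uncertainty principle. For $\varepsilon>0$, consider $L(z)(1+z)^{-K}e^{i\varepsilon z^2}$ in the first quadrant. It is bounded, uniformly in $\varepsilon$, on both axes and on the ray $y=C_1x/(2\varepsilon)$. Both resulting sectors have opening less than $\pi/2$, so the bound holds throughout. Let $\varepsilon\to0$, and argue symmetrically in the fourth quadrant.

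It follows that $L$ has polynomial growth, and is therefore a polynomial. It tends to zero along the negative axis, so $L\equiv0$. Hence $F_j(\boldsymbol\Delta)=0$ for every $\boldsymbol\Delta$, a contradiction.

Thus every $F_j$ vanishes. Given $(H,N)$, the statistic $S$ is complete and sufficient, so $\mathbb E[U\mid H,N,S]=0$. Since $\delta^*$ is a function of $(H,N,S)$, the Rao–Blackwell theorem finishes the proof.

**Part (ii).** Suppose that $\delta$ is a UMVCUE, and take a history with $a<J$. By Theorem 2 it satisfies $2t_b<t_a+t_J$. A UMVCUE is orthogonal to every unbiased estimator of zero with finite variance. We construct such estimators.

Let $u_i$ be finite, and let $f$ be the indicator of a bounded interval in $(u_i,\infty)$. Define $\Gamma_{ij}f$ as $\Gamma_{ij}$ was defined, but with initial density $f$. For bounded measurable $\psi$, put
$$U=1_H\,\psi(Z)g_i(u_i)\left\{1_{\{N=i\}}\frac{f(Y_i)}{g_i(Y_i)}-\sum_{j>i}1_{\{N=j\}}\frac{(\Gamma_{ij}f)(Y_j)}{g_j(Y_j)}\right\}.$$
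This has mean zero, because $\sum_{j>i}\int_{R_j}(\Gamma_{ij}f)e_j=\int fe_i$. It has finite variance by (13) and the bounds following (14), which also hold for $\Gamma_{ij}f$.

Restrict to parameters with $\Delta_m=\theta$ for all $m\in\mathcal E$. By sufficiency, $D_j(y)=\mathbb E[\delta\mid H,N=j,Y_j=y,Z]$ is then free of parameters. Take $f$ with rational endpoints. Orthogonality for all $\psi$, with continuity in $\theta$, gives for almost every $Z$ compatible with $H$
$$\int D_ife_i=\sum_{j>i}\int_{R_j}D_j\,(\Gamma_{ij}f)\,e_j\qquad\text{for all such }f\text{ and all }\theta. \tag{17}$$

If $i$ is the last efficacy analysis, uniqueness of Laplace transforms gives
$$(D_if)*\varphi_{t_J-t_i}=D_J\cdot(f*\varphi_{t_J-t_i}).$$
Varying $f$ shows that $D_i(x)=D_J(y)$ for almost all $x>u_i$ and $y$. Both therefore equal a function $D(Z)$ of $Z$ alone. Backward induction in (17) gives $D_i=D(Z)$ at every efficacy analysis.

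Lemma 1 now yields $\mathbb E_{\boldsymbol\Delta}[\{D(Z)-\theta\}P_\theta(H\mid Z)]=0$. The statistic $Z$ is complete for the effects outside $\mathcal E$. Hence $D(Z)=\theta$ almost surely on $H$, for every $\theta$, which is impossible. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Put $K=\max_j1/\tau_j$ and $w(s)=e^{-2Ks^2}$ on $[0,\infty)$. We claim that every polynomial $P$ of degree at most $n$ satisfies
$$P(0)^2\le Cn^{3/2}\int_0^\infty P^2w . \tag{18}$$
Taylor's formula gives a polynomial $Q$ of degree $O(n)$ with $Q(0)=1$ and $|Q(s)|\le2e^{-Ks^2}$ on $[0,\sqrt n]$. Expansion in Legendre polynomials gives $p(0)^2\le(\deg p+1)^2\ell^{-1}\int_0^\ell p^2$ for any polynomial $p$. Taking $p=PQ$ and $\ell=\sqrt n$ proves (18).

By the Riesz representation theorem, there is a function $f_n$, equal to $w$ times a polynomial, such that
$$\int_0^\infty f_nP=P(0)\quad(\deg P\le n),\qquad\int_0^\infty f_n^2/w\le Cn^{3/2}.$$
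Define
$$\delta_n=X_{\mathcal E,N}-1_{\{N<J\}}\frac{g_N(u_N)\,f_n(Y_N-u_N)}{g_N(Y_N)} .$$
The probability of $H$ is bounded away from zero on $\Theta$. By (13), the variance of $\delta_n$ given $H$ is $O(n^{3/2})$ there. Moreover,
$$\mathbb E_{\boldsymbol\Delta}[\delta_n-\theta;H\mid Z]=\Big\{1-\int_0^\infty f_n(s)e^{\theta s}\,ds\Big\}\sum_j\beta_j .$$
Subtract the Taylor polynomial of degree $n$ from $e^{\theta s}$ and apply Cauchy–Schwarz. The expression in braces is at most
$$\frac{Cn^{3/4}}{(n+1)!}\,\big\|(|\theta|s)^{n+1}e^{|\theta|s}\big\|_{L^2(w)}\le C^nn^{-n/2}$$
in absolute value, uniformly on $\Theta$. For small $\varepsilon$, it suffices to take $n=\lceil3\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$.

**Lower bound.** Now let $n=\lfloor\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$, so that $\varepsilon\le n^{-n}$. Let $\delta$ have bias at most $\varepsilon$ and variance at most $V$ on $\Theta$, given $H$. We may assume $V\le n^{3/2}$. Fix an interior point $\boldsymbol\Delta$ of $\Theta$, and use the notation of Appendix A.2.

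The function $F(\zeta)=\sum_jF_j(\boldsymbol\Delta^\zeta)$ is entire. Cauchy–Schwarz gives $|F(\zeta)|\le Cn\,e^{C|\zeta|^2}$. Also $|F|\le\varepsilon$ on a fixed interval $[-\eta,\eta]$. Let $T$ be its Taylor polynomial of degree $n-1$. Cauchy's estimate on the circle of radius $\sqrt n$ gives
$$|F(\zeta)-T(\zeta)|\le(C|\zeta|/\sqrt n)^n\qquad(|\zeta|\le\sqrt n/2).$$
Thus $|T|\le C^nn^{-n/2}$ on $[-\eta,\eta]$. Chebyshev's extremal inequality gives $|T(x)|\le(2x/\eta)^n\max_{[-\eta,\eta]}|T|$ for $x\ge\eta$.

Take $z=c_0\sqrt n$ with $c_0$ a sufficiently small constant. These estimates yield $|F(x)|\le e^{-n}\le e^{-t_Jz^2}$ on $[z/2,z]$. Since $2t_b>t_a+t_J$, inequalities (8) and (9) now show that, for large $n$,
$$|\Lambda(x)|\le h(u_a)e^{-c_1n}\qquad(z/2\le x\le z), \tag{19}$$
with $c_1>0$ fixed and $h$ as in (15).

Put $D(y)=\mathbb E_{\boldsymbol\Delta}[\delta\mid H,N=a,Y_a=y]$. Integration by parts in (11) gives $\Lambda=h(u_a)(1-\hat f)$, where $\hat f$ is the Laplace transform of
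$$f(s)=-\frac{\{(D-\theta)h+h'\}(u_a+s)}{h(u_a)},\qquad s\ge0 .$$
Since $h$ is bounded and $h'\in L^2$, we have $M:=\|f\|_2^2\le C(1+V)$.

Let $U$ be the Poisson integral, in the right half-plane, of the boundary values of $|\hat f|$. Then $|\hat f|\le U$. For real $X>0$, Plancherel's identity and Cauchy–Schwarz give
$$U(X)\le\sqrt{2M/X},\qquad|\hat f(X)|\le\sqrt{M/(2X)}.$$
The function $\log|1-\hat f|-U$ is subharmonic and non-positive. By (19), it is at most $-c_1n$ on the segment $[z/2,z]$.

Let $\omega$ be the harmonic measure of this segment in the slit half-plane. The maximum principle gives
$$\log|1-\hat f(X)|-U(X)\le-c_1n\,\omega(X).$$
Scale invariance and Harnack's inequality in $\operatorname{Re}\zeta>z$ give $\omega(X)\ge cz/X$ for $X\ge2z$.

Choose $X=2\max(M,z)$. The left side is then at least $-\log2-1$. Hence $\max(M,z)\ge cnz$. For large $n$ this forces $M\ge cnz$, and therefore $V\ge cn^{3/2}$. ∎
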